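# Migrant Resettlement without Knowing How Employers Hire

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migrant resettlement asks for an assignment of migrants to localities that maximizes expected employment. Previous work models hiring either by sequential interviews or by a coordinated maximum matching, and optimizes the two models separately. An agency, however, controls the assignment and not the hiring. We ask how much employment can depend on the hiring process, and whether one assignment can be good for every process. We prove that when each migrant has one profession, interviews in any order recover at least $3/4$ of coordinated employment. This holds for markets of every size, and the constant is optimal. We then give a polynomial-time algorithm whose employment under the worst interview order is at least $0.716$ times the optimum under coordination. For the coordination model with arbitrary matching probabilities, a second algorithm achieves $2/3$. Both guarantees hold on every instance. They improve on the ratio close to $1/2$ proved for evolutionary algorithms, and on the ratio $1-1/e$ available from submodular optimization.

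## 1 Introduction

A migrant's chance of finding work depends strongly on where she is settled. Bansak et al. [1] therefore proposed to predict employment probabilities from past data, and to choose the placement that maximizes their sum.

This sum ignores competition for jobs. Gölz and Procaccia [2] introduced models that account for it. In their *interview model*, migrants apply one at a time, in random order. In their *coordination model*, all compatibilities are revealed first and a maximum matching is hired. Both objectives are submodular, and with exact evaluations the greedy algorithm achieves a ratio of $1/3$. Liu, Gu, Qian, Mu and Tang [3], building on [4], proved a ratio approaching $1/2$ for the evolutionary framework MR-EMO. The objectives are sums over localities, so continuous greedy [5] with dependent rounding [6, 7] gives $1-1/e$. This is the strongest guarantee we know for either model. The small improvement in [8] concerns welfare maximization with a demand oracle.

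Both [2] and [3] treat the two models as separate problems. Yet on comparably generated instances, the best interview values in the tables of [3] are always within 8% of the best coordination values. This suggests a question. *How far apart can the two models be on the same market, and can migrants be placed well without knowing which one applies?* We prove three results.

1. Interviews in any order, even an adaptive one, achieve at least $3/4$ of coordinated employment. No larger constant is possible (Theorem 1).
2. An algorithm based on linear programming, MR-LP, achieves under the worst order at least $0.716$ times the coordinated optimum (Theorem 2). In particular, it is a $0.716$-approximation for the interview model.
3. When migrants can work in several professions, a second algorithm, MR-Clone, is a $2/3$-approximation for the coordination model (Theorem 3).

The closest earlier work on the first result comes from online matching. Viewed from the side of the jobs, the interview process is the Ranking algorithm. This gives $1-1/e$ for a fixed order [9] and $0.696$ for a random order [10]. That route cannot reach $3/4$, since Ranking with random arrivals has ratio at most $0.727$ on arbitrary bipartite graphs [11]. When all probabilities are equal, asymptotic ratios of $0.837$ for balanced markets [12] and $0.831$ for unbalanced ones [13] are known. Greedy matching with random degrees is analyzed in [14, 15], and [15] gives an instance with ratio $1-e^{1-e}\approx0.8206$. In Theorem 1 the probabilities, the order and the market size are all arbitrary.

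Section 2 defines the models, Section 3 presents the algorithms, and Section 4 proves the three theorems. Section 5 concludes.

## 2 Migrant Resettlement

Let $V$ be the set of migrants, $L$ the set of localities and $J$ the set of jobs, all listed explicitly. Each job has a locality and a profession, and locality $l$ has an integer capacity $\mathrm{cap}_l\ge1$. A feasible assignment $X\subseteq V\times L$ is an integral point of
$$\mathcal P=\Big\{x\ge0:\ \sum_l x_{v,l}\le1\ \ \forall v,\quad \sum_v x_{v,l}\le \mathrm{cap}_l\ \ \forall l\Big\}.$$

**Coordination Model.** A migrant $v$ sent to $l$ is compatible with each job $j$ at $l$ independently, with a given probability $p_{v,j}$. The objective $f^C(X)$ is the expected size of a maximum matching in the resulting graph. Its optimum is $\mathrm{OPT}^C$. Note that $\mathrm{OPT}^C\ge p_{\max}:=\max_{v,j}p_{v,j}$, which we assume is positive.

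**Interview Model.** Each migrant has one profession. For a job $j$ at $l$, we have $p_{v,j}=p_{v,l}$ if $j$ has her profession, and $p_{v,j}=0$ otherwise. We call such an instance *single-profession*. The experiments in [3] use such instances for both models.

The jobs of one profession at one locality form a *pool*, and different pools do not interact. We discard pairs $(v,l)$ for which $l$ has no job of the profession of $v$. The migrants of a pool are called one at a time, and each takes a vacant compatible job if there is one. The objective $f^I(X)$ is the expected number of hires under a uniformly random order.

**Definition 1 (Worst-order employment).** An interview rule chooses the next migrant, possibly using the outcomes of earlier interviews, until each has been called once. A migrant's compatibilities are revealed only when she is called. We write $f^W(X)$ for the minimum expected number of hires over all such rules.

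Interviews produce a matching of the compatibility graph, so
$$f^W(X)\le f^I(X)\le f^C(X).\tag{1}$$
For a set $S$ of migrants in one pool, $f^W(S)$ and $f^C(S)$ denote the contributions of that pool.

## 3 MR-LP and MR-Clone Algorithms

### 3.1 MR-LP Algorithm

We give each migrant a score. The total score of a pool will bound coordinated employment from above, and worst-order employment from below. For a probability $p$, put
$$w=-\ln(1-p),\qquad \varphi_p(t)=1-(1-p)^t,\qquad \chi_z(t)=t-z-z\ln(t/z)\ge0 .$$
Thus $\varphi_p(t)$ is the chance of being hired when $t$ jobs are vacant.

**Definition 2 (Score).** In a pool with $m$ jobs, the score at level $z\in[m/2,m]$ is
$$\sigma_z(p)=\begin{cases}\max_{t\ge z}\{\varphi_p(t)-\chi_z(t)\}, & m\ge2,\\ p-\beta-z\ln(1-\beta)\ \text{ with }\beta=\min\{p,1-z\}, & m=1.\end{cases}$$
The score $\sigma_z(S)$ of a set is the sum of the scores of its members.

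In both cases $\sigma_z$ is nondecreasing, $\sigma_z(0)=0$ and $\sigma_z(1)\le1$. For $m=1$, it equals $zw$ up to $p=1-z$ and then follows the tangent line. In that case it is therefore convex in $p$ and at most $zw$, and $\sigma_z(1)=z-z\ln z$.

Algorithm 1 solves a linear program in the scores. It then applies the rounding of Shmoys and Tardos [16], in the randomized form used in [17, 18].

**Algorithm 1: MR-LP**

**Input:** a single-profession instance with $K$ pools, where pool $i$ has $m_i$ jobs, and $\varepsilon\in(0,1)$.

1. Set $\tau=\varepsilon p_{\max}/K$. Let $Y_i$ consist of $0$ and those numbers $m_i(1+\varepsilon)^{-k}$, $k=0,1,\dots$, that are at least $\tau$.
2. Maximize $\sum_i y_i$ over $x\in\mathcal P$ and $0\le y_i\le m_i$, subject to
$$y_i\le\chi_z(m_i)+\sum_{(v,l)\text{ in pool }i}x_{v,l}\,\sigma_z(p_{v,l})\tag{2}$$
for all $i$ and all $z\in\{m_i-y/2:y\in Y_i\}$. Round each coefficient up to a rational, with error at most $\tau/(|V|+1)$.
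3. In each pool, lay out intervals of lengths $x_{v,l}$ in nonincreasing order of $p_{v,l}$. Append a dummy with $p=0$ to reach the nearest positive integer at or above the total length. Cut the result into unit *slots*.
4. The non-dummy pieces form a fractional flow from migrants through slots to localities, with capacities $1$, $1$ and $\mathrm{cap}_l$. Write it as a convex combination of polynomially many integral flows. Sample one and **return** its assignment.

A constraint that is tight for the fractional flow is tight for every flow in the combination. Hence each slot receives exactly one of its entries, with probability equal to that entry's length. An empty last slot counts as receiving the dummy.

### 3.2 MR-Clone Algorithm

For arbitrary $p_{v,j}$ we adapt the Poisson rounding of Dughmi, Roughgarden and Yan [19]. Given $x\in\mathcal P$, place an independent $\mathrm{Poisson}(x_{v,l})$ number of *clones* of $v$ at $l$. Each clone draws its compatibilities independently. Let $P(x)$ be the expected size of a maximum matching of the clones.

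**Algorithm 2: MR-Clone**

**Input:** an instance of the coordination model.

1. Approximately maximize $P$ over $\mathcal P$, and round the solution to an assignment $X_1$ as in Lemma 4 below.
2. Compute a maximum-weight matching of migrants to jobs, with weights $p_{v,j}$, that uses at most $\mathrm{cap}_l$ jobs at each $l$. This is a flow problem. Let $W$ be its weight and $X_2$ the induced assignment.
3. **Return** $X_1$ with probability $1/1.115$, and $X_2$ otherwise.

## 4 Theoretical Analysis

### 4.1 Interviews versus Coordination

We first determine how much the hiring process can matter.

**Theorem 1.** *Let $S$ be a set of migrants in a pool with $m$ jobs, and let $y=f^C(S)$. Then*
$$f^W(S)\ge y-\frac{y^2}{4m}.$$
*Consequently $f^W(X)\ge\frac34f^C(X)$ for every assignment of a single-profession instance. Conversely, for every $c>3/4$ there is an instance in which every assignment satisfies $f^W(X)<c\cdot\mathrm{OPT}^C$.*

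The proof combines two bounds in terms of the same score.

**Lemma 1.** *For all $m\ge1$ and $z\in[m/2,m]$, we have $f^C(S)\le\sigma_z(S)+\chi_z(m)$.*

**Lemma 2.** *Let $m\ge2$ and $z\in[m/2,m]$. Under any interview rule, the final number $R$ of vacant jobs satisfies*
$$\mathbb E R\le z\exp\Big(\frac{m-\sigma_z(S)}{z}-1\Big).$$

Lemma 1 is a finite counterpart of the Karp–Sipser formula for sparse random graphs [20, 21]. We prove it by replacing one vertex at a time, in the spirit of the interpolation method [22].

**Proof of Lemma 1.** For each probability $p$ we first find $\alpha$ and $\beta$ such that
$$\varphi_p(d)\le\alpha+\beta d\ \ (d=0,\dots,m),\qquad 0\le m\beta\le1,\qquad \sigma_z(p)=\alpha-z\ln(1-\beta).\tag{3}$$
For $m=1$, take $\beta$ from Definition 2 and $\alpha=p-\beta$. For $m\ge2$ and $p\in\{0,1\}$, take $\alpha=p$ and $\beta=0$.

Otherwise let $t$ be the maximizer in Definition 2. Then $t>z$, because the derivative at $z$ is positive. Let $\alpha+\beta d$ be the tangent to the concave function $\varphi_p$ at $t$. Stationarity gives $\beta=1-z/t$, so
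$$\alpha-z\ln(1-\beta)=\varphi_p(t)-(t-z)+z\ln(t/z)=\sigma_z(p).$$
Also $\beta=we^{-wt}\le1/(et)\le2/(em)$. This proves (3).

For a bipartite graph $H$, let $D(H)$ be the set of jobs missed by some maximum matching. A new migrant increases the matching number exactly when she has a neighbor in $D(H)$. So the expected gain from adding $v$ is $\varphi_{p_v}(|D(H)|)\le\alpha_v+\beta_v|D(H)|$.

Consider a substitute for $v$ who has a single uniformly random neighbor with probability $m\beta_v$, and no neighbor otherwise. Her expected gain is exactly $\beta_v|D(H)|$. Replacing $v$ by her substitute therefore lowers the expected matching number by at most $\alpha_v$. Once all migrants have been replaced, the matching number equals the number of jobs that have a neighbor. With $\gamma=-\sum_{v\in S}\ln(1-\beta_v)$, we obtain
$$f^C(S)\le\sum_{v\in S}\alpha_v+m(1-e^{-\gamma})\le\sum_{v\in S}\alpha_v+z\gamma+\chi_z(m).$$
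The second inequality holds because $\max_\gamma\{m(1-e^{-\gamma})-z\gamma\}=\chi_z(m)$. Now apply (3). $\square$

**Proof of Lemma 2.** Here $z\ge1$. Let $G(s)=ze^{s/z-1}$. We have $G(s)\ge s$, and $G(s)G(s')$ depends only on $s+s'$. Define the potential
$$g(s)=s\quad(0\le s\le z),\qquad g(s)=G(s)\quad(s\ge z).$$
Fix a migrant with probability $p$, and write $\varphi=\varphi_p$. If $j\ge1$ jobs are vacant, her interview multiplies the potential of the number of vacancies, in expectation, by
$$Q(j)=1-\varphi(j)\Big(1-\frac{g(j-1)}{g(j)}\Big).$$
We use this formula for all real $j\ge1$. We claim that for every integer $j\ge1$ and every real $t\ge z$,
$$Q(j)\le\frac{G(t-\varphi(t))}{t}=\exp\Big(-\frac{\varphi(t)-\chi_z(t)}z\Big).\tag{4}$$
By continuity we may assume $0<p<1$. Put $a=\varphi(t)$ and $u=t-a>0$.

*Case 1: $j\le t$.* This case holds for real $j\ge1$ as well. Since $g(s)/s$ is nondecreasing, $g(j-1)/g(j)\le1-1/j$. Since $\varphi(s)/s$ is nonincreasing,
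$$Q(j)\le1-\varphi(j)/j\le1-a/t=u/t\le G(u)/t.$$

*Case 2: $j>t$.* On $[z+1,\infty)$ the ratio $g(s-1)/g(s)$ is constant, so $Q$ is nonincreasing there. If $t\ge z+1$, then $Q(j)\le Q(t)$ and Case 1 applies. Otherwise we replace $j$ by $\min\{j,z+1\}$. The original $j$ is an integer greater than $1$, so now
$$z\le t<j\le z+1,\qquad j\ge2,\qquad \delta:=j-t\le1\le t .$$
Let $b=\varphi(j)>a$. Because $g(j)=G(j)$ and $g(j-1)=j-1$, inequality (4) becomes
$$G(j)G(u)\Big(1-\frac{t(1-b)}{G(u)}\Big)\ge tb(j-1).$$
We have $G(j)G(u)=G(t)G(j-a)\ge t(j-a)$. The bracket is at least $1-t(1-b)/u=(tb-a)/u\ge0$. It therefore suffices to show that
$$(j-a)(tb-a)-b(j-1)u=u(b-a)-\delta a(1-b)$$
is nonnegative. Dividing the right side by $a(b-a)$ gives
$$\frac{t}{1-e^{-wt}}-1-\frac{\delta}{e^{w\delta}-1}=\Big(\frac j2-1\Big)+\Big(\frac t2\coth\frac{wt}2-\frac\delta2\coth\frac{w\delta}2\Big).$$
The first term is nonnegative because $j\ge2$. The second is nonnegative because $s\coth s$ is increasing and $\delta\le t$. This proves (4).

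Choosing the best $t$ gives $Q(j)\le e^{-\sigma_z(p)/z}$. When no job is vacant, the potential stays $0$. Hence the potential, multiplied by $\exp(\sigma_z(\text{migrants called so far})/z)$, is a supermartingale under any rule. It follows that $\mathbb ER\le\mathbb Eg(R)\le G(m)e^{-\sigma_z(S)/z}$. $\square$

**Proof of Theorem 1.** For $m=1$, both processes fill the job exactly when someone is compatible with it. For $m\ge2$, take $z=m-y/2\in[m/2,m]$. Lemmas 1 and 2 give
$$\mathbb ER\le z\exp\Big(\frac{m-y+\chi_z(m)}z-1\Big)=\frac{z^2}m\exp\Big(\frac{2m-y}z-2\Big)=\frac{z^2}m.\tag{5}$$
Thus $f^W(S)\ge m-z^2/m=y-y^2/(4m)\ge3y/4$. Summing over pools proves the bound for assignments.

For the converse, take one pool with $m=2k$ jobs and enough capacity for everyone. There are $k$ strong migrants with $p=1$, and $n$ weak migrants with $p=1-2^{-1/n}$. Each job is compatible with some weak migrant with probability $1/2$. If an assignment contains $h\le k$ strong migrants and they are called first, expected employment is at most $h+(m-h)/2\le3m/4$.

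Now assign everyone. The number $B$ of jobs with a weak neighbor has law $\mathrm{Bin}(m,1/2)$. As $n\to\infty$, the probability that some weak migrant has two neighbors tends to $0$. Outside that event, the maximum matching has size $\min\{m,k+B\}$. Since $\mathbb E(k-B)^+\le\sqrt m/4$, we get $\mathrm{OPT}^C\ge m-\sqrt m/4-o(1)$. Taking $m$ large completes the proof. $\square$

**Remark 1.** In this example, calling the weak migrants first also yields $m-O(\sqrt m)$ hires. So $3/4$ is also the exact worst-case ratio between two interview orders.

### 4.2 Approximation Guarantee of MR-LP

Let $\rho_1=0.72$, and let $\rho_m=1-\frac14e^{1/(2m^2)}$ for $m\ge2$. The smallest of these numbers is $\rho_2>0.7167$.

**Theorem 2.** *MR-LP runs in time polynomial in the input size and $1/\varepsilon$. It returns a feasible assignment $X$ with*
$$\mathbb E f^W(X)\ge(1-3\varepsilon)\cdot\min_i\rho_{m_i}\cdot\mathrm{OPT}^C.$$
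*For $\varepsilon=10^{-4}$, this is at least $0.716\cdot\mathrm{OPT}^C$.*

Lemma 1 shows that the linear program is a relaxation of the coordination model. The next lemma bounds the combined loss from rounding and from the interview order.

**Lemma 3.** *Consider a pool with $m$ jobs. Suppose that $x$ and $y\in[0,m]$ satisfy (2), with exact coefficients, for $z\in\{m/2,\,m-y/2,\,m\}$. Then the set $S$ that the rounding sends to this pool satisfies $\mathbb Ef^W(S)\ge\rho_my$.*

**Proof of Lemma 3.** Assume $y>0$. We use two facts.

- *Hoeffding's lemma.* If $Z$ lies in a fixed interval of length $\ell$, then $\mathbb Ee^{-Z}\le e^{-\mathbb EZ+\ell^2/8}$.
- *Sorted slots.* Let $h\ge0$ be nondecreasing. The sum of $h(p)$ over the occupants of slots $k,k+1,\dots$ lies in a fixed interval, of length at most the largest value of $h$ in slot $k$. Indeed, the minimum in each slot is at least the maximum in the next, so the differences telescope.

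In particular, $\sigma_z(S)$ lies in an interval of length $\sigma_z(1)\le1$. By (2), its mean is at least $y-\chi_z(m)$.

*Case 1: $m\ge2$ and $y\ge1/2$.* Take $z=m-y/2$ and $\kappa=(e^{1/(2m^2)}-1)/4$. Lemma 2, Hoeffding's lemma and the calculation in (5) give
$$\mathbb ER\le\frac{z^2}m e^{1/(8z^2)}\le\frac{z^2}m+\kappa m.$$
The last step uses $z\ge m/2$ and the fact that $z^2(e^{1/(8z^2)}-1)$ decreases in $z$. Therefore
$$\mathbb Ef^W(S)\ge y-\frac{y^2}{4m}-\kappa m=\Big(\frac34-\kappa\Big)y+(m-y)\Big(\frac y{4m}-\kappa\Big).$$
Here $3/4-\kappa=\rho_m$. The last term is nonnegative because $4\kappa m\le1/m\le y$.

*Case 2: $m\ge2$ and $y<1/2$.* Take $z=m$, so that $\mathbb E\sigma_m(S)\ge y$. The variable $Z=y\,\sigma_m(S)/\mathbb E\sigma_m(S)$ is at most $\sigma_m(S)$ and has mean $y$. It lies in some interval $[c,c+1]$ with $0\le c\le y$. Hence
$$\mathrm{Var}\,Z\le(y-c)(1-y+c)\le y(1-y),$$
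and so $\mathbb EZ^2\le y$. By Lemma 2,
$$\mathbb Ef^W(S)\ge m\,\mathbb E(1-e^{-Z/m})\ge y-\frac{y}{2m}\ge\frac34y.$$

*Case 3: $m=1$ and $y\ge0.7$.* Given $S$, the job stays vacant with probability $\prod_{v\in S}(1-p_v)\le e^{-\sigma_z(S)/z}$. With $z=1/2$, Hoeffding's lemma gives
$$\mathbb ER\le\exp\Big(1-\ln2-2y+\frac{(1+\ln2)^2}8\Big)\le e^{0.666-2y}.$$
The right side is convex in $y$. It is below $0.481$ at $y=0.7$ and below $0.264$ at $y=1$. It is therefore at most $1-0.72y$ on $[0.7,1]$.

*Case 4: $m=1$ and $y<0.7$.* Let $p^*=1-e^{-\omega}$ be the smallest probability in the first slot. We are done if $p^*\ge0.72y$. Otherwise $\omega<-\ln(1-0.72y)\le1.01y$, by convexity on $[0,0.7]$.

Write the probability of the first slot's occupant as $1-Ue^{-\omega}=(1-U)+Up^*$. Then $U\in[0,1]$ and $u:=\mathbb EU>0$. Let $T$ be the sum of $w=-\ln(1-p)$ over the occupants of the other slots. It lies in an interval of length $\omega$.

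Take $z=1-y/2$. Since $\sigma_z$ is convex and at most $\min\{1,zw\}$, constraint (2) yields
$$y\le1-u+z(u\omega+\mathbb ET)+\chi_z(1),\quad\text{that is,}\quad u\omega+\mathbb ET\ge\frac uz-1-\ln z.$$
Let $\mathbb E'$ denote expectation under the density $U/u$. Since $T\le\mathbb E'T+\omega$ always holds, we have $\mathbb ET=u\,\mathbb E'T+\mathbb E[(1-U)T]\le\mathbb E'T+(1-u)\omega$. Hoeffding's lemma under $\mathbb E'$ now gives
$$\mathbb ER=ue^{-\omega}\,\mathbb E'e^{-T}\le u\,e^{-u\omega-\mathbb ET+\omega^2/8}\le z\,ue^{1-u/z}e^{\omega^2/8}\le z^2e^{\omega^2/8}.$$
Finally $e^{\omega^2/8}\le1+y^2/7$, so $\mathbb ER\le1-y+y^2/4+y^2/7\le1-0.72y$. $\square$

**Proof of Theorem 2.** Each $Y_i$ has $O(1+\varepsilon^{-1}\log(m_i/\tau))$ elements. Each score is explicit or is the maximum of a concave function of one variable. All steps therefore take polynomial time.

By Lemma 1, an optimal coordinated assignment together with its pool values is feasible for the linear program. Hence the solution found satisfies $\sum_iy_i\ge\mathrm{OPT}^C$. Let $y_i'$ be the largest element of $Y_i$ that is at most $\max\{y_i-\tau,0\}$. Then $y_i'$ satisfies (2) with exact coefficients. The three levels required by Lemma 3 are present, since $m_i,y_i',0\in Y_i$. Moreover $y_i'\ge y_i/(1+\varepsilon)-2\tau$, so $\sum_iy_i'\ge(1-3\varepsilon)\mathrm{OPT}^C$. Apply Lemma 3 to each pool and sum. $\square$

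**Remark 2.** By (1), the same assignment is a $0.716$-approximation for the interview model and for the single-profession coordination model, compared with $1-1/e\approx0.632$. By Theorem 1, even unlimited computation cannot raise the constant in Theorem 2 above $3/4$. Already $\rho_5>0.744$.

### 4.3 Approximation Guarantee of MR-Clone

We now allow arbitrary $p_{v,j}$. This includes the coordination model as defined in [3], where a migrant may suit several professions.

**Theorem 3.** *MR-Clone runs in polynomial time and returns a feasible assignment $X$ with $\mathbb Ef^C(X)\ge\frac23\,\mathrm{OPT}^C$.*

The first lemma below assembles known tools. The second shows that cloning loses much only when the matching in step 2 has large weight.

**Lemma 4.** *One can compute in polynomial time a random feasible assignment $X_1$ with $\mathbb Ef^C(X_1)\ge\max_{\mathcal P}P-0.0005\,\mathrm{OPT}^C$.*

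**Lemma 5.** $\max_{\mathcal P}P\ge0.744\,\mathrm{OPT}^C-0.115\,W$.

**Proof of Lemma 4.** We use the following result [19, Section 4.3]. Let $h$ be a nonnegative combination of matroid rank functions, and let $A$ contain each element $e$ independently with probability $1-e^{-x_e}$. Then $\mathbb Eh(A)$ is concave in $x$.

On a ground set with $N$ clones of each pair $(v,l)$, the expected matching number is an average of ranks of transversal matroids. Give each clone the coordinate $x_{v,l}/N$ and let $N\to\infty$. This exhibits $P$ as a pointwise limit of concave functions, so $P$ is concave.

If $H_l$ is the graph of clones at $l$, then
$$\frac{\partial P}{\partial x_{v,l}}=\mathbb E\Big[1-\prod_{j\in D(H_l)}(1-p_{v,j})\Big].$$
The random quantity lies in $[0,|J|p_{\max}]$ and can be sampled efficiently. The second derivatives are also at most $|J|p_{\max}$ in absolute value. After $n$ steps, the Frank–Wolfe method [23] thus has error $O(|V|^2|J|p_{\max}/n+\eta)$, where $\eta$ bounds the error in its linear subproblems. Since $p_{\max}\le\mathrm{OPT}^C$, polynomially many steps and samples give $x\in\mathcal P$ with $\mathbb EP(x)\ge\max_{\mathcal P}P-0.0005\,\mathrm{OPT}^C$.

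Let $F$ be the multilinear extension of $f^C$. The expected matching number is a concave function $\psi$ of the number of clones of any one pair. So $\psi(k)\le\psi(0)+k(\psi(1)-\psi(0))$, with equality for $k\in\{0,1\}$. Replacing the Poisson counts one at a time by Bernoulli counts with the same means gives $F(x)\ge P(x)$.

Finally, apply dependent rounding [6, 7]. Each step takes a cycle or a maximal path of fractional pairs. It moves their values in alternating directions by a random amount of mean zero, until one becomes integral. This preserves membership in $\mathcal P$. At each locality, either at most one coordinate changes or two change in opposite directions. Since $f^C$ is a sum of submodular functions of single localities, $F$ is convex along the move. Hence $\mathbb EF$ never decreases. $\square$

**Proof of Lemma 5.** We use independently sampled optimal matchings as suggestions, an idea from online stochastic matching [24]. Fix an optimal assignment $X^*$. Draw its compatibility graph three times independently, and choose maximum matchings $M_1,M_2,M_3$ by a fixed rule. Put $y_{v,j}=\Pr[(v,j)\in M_1]\le p_{v,j}$. The matching $M_1$ is always feasible in step 2, so
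$$\sum_{v,j}y_{v,j}=\mathrm{OPT}^C,\qquad\sum_{v,j}y_{v,j}^2\le\sum_{v,j}y_{v,j}p_{v,j}\le W.\tag{6}$$

In the experiment defining $P(X^*)$, each assigned migrant $v$ has an independent $\mathrm{Poisson}(1)$ number of clones. For $k\le3$, give her $k$th clone, if it exists, her neighborhood in the $k$th graph. Let it propose to her partner in $M_k$, if she has one. Each clone proposes at most once, so all jobs that receive a proposal can be filled together. The $k$th clone exists with probability $a_k$, where
$$a_1=1-\frac1e,\qquad a_2=1-\frac2e,\qquad a_3=1-\frac5{2e}.$$

Fix a job $j$, and put $y=\sum_vy_{v,j}$, $c=\sum_vy_{v,j}^2$ and $d=\sum_vy_{v,j}^3$. Let $E_k$ be the event that $j$ receives a proposal through $M_k$. Distinguishing which partners of $j$ coincide, we get, for $k<k'$,
$$\Pr[E_k]=a_ky,\qquad\Pr[E_k\cap E_{k'}]=a_ka_{k'}(y^2-c)+a_{k'}c,$$
$$\Pr[E_1\cap E_2\cap E_3]=a_1a_2a_3(y^3-3cy+2d)+(a_1+2a_2)a_3(cy-d)+a_3d.$$
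By inclusion–exclusion, with every coefficient rounded down,
$$\Pr[E_1\cup E_2\cup E_3]\ge0.9766y-0.2391y^2+0.0134y^3-0.1859c+0.0529cy+0.0139d.$$
Since $c\le y\le1$, we have $cy\ge c-y(1-y)$. Since $\sum_vy_{v,j}(y_{v,j}-2/3)^2\ge0$, we have $d\ge4c/3-4y/9$. The probability is therefore at least
$$y\,(0.9175-0.1862y+0.0134y^2)-0.115c\ \ge\ 0.744y-0.115c,$$
because the bracket decreases on $[0,1]$. Sum over jobs and use (6). $\square$

**Proof of Theorem 3.** The edges of the matching in step 2 that turn out to be compatible still form a matching, so $f^C(X_2)\ge W$. Lemmas 4 and 5 give
$$\mathbb Ef^C(X)\ge\frac{\mathbb Ef^C(X_1)+0.115\,W}{1.115}\ge\frac{0.7435}{1.115}\,\mathrm{OPT}^C>\frac23\,\mathrm{OPT}^C.\qquad\square$$

## 5 Conclusion

When each migrant has one profession, lack of coordination costs at most a quarter of expected employment, whatever the interview order, and this bound is tight. An agency can efficiently find one assignment that achieves $0.716$ of the coordinated optimum under every order. The general coordination model admits a $2/3$-approximation. Both models can therefore be approximated beyond $1-1/e$ on every instance.

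We have not shown that either algorithmic constant is optimal. In particular, Theorem 2 leaves a gap between $0.716$ and $3/4$. For a uniformly random order, the worst ratio of $f^I$ to $f^C$ is at least $3/4$, and we have not determined its exact value. This work contains no experiments. Using the output of MR-LP as an initial solution for MR-EMO would be a natural one to try.
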